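# One or Two Analog Memories per Hidden Neuron: The Capacity of Symmetric Hopfield Networks with Many Visible Neurons

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how many prescribed real-valued vectors a continuous Hopfield network with symmetric weights can store exactly, as asymptotically stable equilibria. The network has $I$ visible and $J<I$ hidden neurons of tanh type. Counting parameters allows more than $I/2$ vectors. We prove that the number which can always be stored is exactly $J+1$, and that almost no set of $2J+3$ vectors can be stored. We then consider random vectors whose components are independent, with a common even density of compact support in $(-1,1)$. Let $J$ be large and let $I$ exceed a suitable constant multiple of $J$. With high probability, the capacity is exactly $J+1$ if a certain statistic of the density is negative, and $2J-O(\log^3 J)$ if it is positive. Uniform densities give the larger value, and some sparse densities give the smaller one. The larger value is attained by a design in which all but $O(\log^3 J)$ hidden neurons account for two memories each.**

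## I. INTRODUCTION

Hopfield's associative memories, both discrete [1] and continuous [2], use symmetric weights. Symmetry provides an energy function and so excludes oscillations. The equilibria of the continuous model are real vectors, and it is natural to ask how many of them can be placed at prescribed positions.

A vector counts as stored if it is the visible part of an equilibrium and that equilibrium is asymptotically stable. Atiya and Abu-Mostafa [3] showed that a symmetric network without hidden neurons cannot store certain pairs of vectors. They then gave up symmetry and proved that a two-layer loop with $J$ hidden neurons stores any $J+1$ vectors. Their upper bounds come from counting parameters. For a symmetric network with $N=I+J$ neurons, $I$ of them visible, this count gives $N(N+3)/(2I)$. When $I$ is much larger than $J$, the gap between the two numbers is arbitrarily large.

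To our knowledge, later work has not closed this gap. The symmetric networks of Krotov and Hopfield [4] use one hidden neuron per memory. Kafraj, Krotov, and Latham [5] obtain $2^J$ stable states, but their visible parts lie in a $J$-dimensional subspace and cannot be prescribed freely. Festa, Hennequin, and Lengyel [6] store analog patterns by numerically optimizing nonsymmetric weights. Cohen and Lengyel [7] analyze the minimum-norm weights, which are also nonsymmetric, by replica and random-matrix approximations.

In this paper we show that for $J<I$ the parameter count is far too generous. The guaranteed capacity is exactly $J+1$, and for almost every sequence of vectors the capacity is at most $2J+2$. In particular, without hidden neurons the storable sets have measure zero beyond two vectors, whereas [3] places this change at $(N+3)/2$.

Our main result says which of the two bounds describes random vectors. Let $g$ be the inverse of the sigmoid. Let the components be independent copies of a variable $y$ with an even density of compact support in $(-1,1)$, and put

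$$\kappa=E[g'(y)]\,E[y^2]-E[y\,g(y)].$$

If $J$ and $I/J$ are large enough, then with high probability the capacity is $J+1$ when $\kappa<0$ and $2J-O(\log^3J)$ when $\kappa>0$. The same statistic governs stability in blind source separation [8]. A related criterion, with the harmonic mean of $g'$ in place of its mean, appears in [7] for the particular weights studied there. Our upper bounds cover every choice of symmetric weights.

Section II gives a necessary and a sufficient condition for storage. Section III contains the design that stores two vectors per hidden neuron. The capacity theorems are in Section IV, examples are in Section V, and Section VI concludes.

## II. THE NETWORK

The potentials $u\in\mathbb R^N$ and outputs $x$ obey

$$\frac{du}{dt}=-u+Wx+\theta,\qquad x=f(u),\tag{1}$$

where $W$ is symmetric and self-connections are allowed. Functions act on vectors and matrices entrywise. We assume that $f$ is odd and real analytic, $f'>0$, $f''(u)<0$ for $u>0$, and $f(\infty)=1$. Both $\tanh u$ and $(2/\pi)\arctan u$ qualify. The derivative of $g=f^{-1}$ is then even and strictly increasing on $[0,1)$, so

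$$g'(0)<g(a)/a<g(b)/b<g'(b)\qquad(0<a<b<1).\tag{2}$$

At an equilibrium put $D=\operatorname{diag}g'(x)$. The Jacobian $WD^{-1}-\mathrm{Id}$ is similar to $D^{-1/2}(W-D)D^{-1/2}$. Hence $D-W\succeq0$ is necessary for asymptotic stability, and $D-W\succ0$ is sufficient.

Let $Y$ have the memory vectors $y(1),\dots,y(M)\in(-1,1)^I$ as its columns, and put $U=g(Y)$. Let the $J\times M$ matrix $H$ hold the corresponding hidden outputs. Write $W=\begin{pmatrix}A&B\\B^T&C\end{pmatrix}$, with the visible neurons first, and let $\mathbf 1$ denote a vector of ones. The equilibrium equations are

$$U=AY+BH+\theta_v\mathbf 1^T,\tag{3}$$

$$g(H)=B^TY+CH+\theta_h\mathbf 1^T.\tag{4}$$

With $D_m=\operatorname{diag}g'(y(m))$, define the $M\times M$ matrices

$$\Omega=Y^TU-U^TY,\qquad S_m=Y^TD_mY-\tfrac12(Y^TU+U^TY).\tag{5}$$

They depend on the memory vectors alone.

*Theorem 1:* If a symmetric network with $J$ hidden neurons stores $Y$, then there is a subspace $Z\subseteq\mathbf 1^\perp$ of dimension at least $M-J-1$ such that

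$$\xi^T\Omega\xi'=0,\qquad \xi^TS_m\xi\ge0\qquad\text{for all }\xi,\xi'\in Z\text{ and all }m.$$

*Proof:* Take $Z=\{\xi:\mathbf 1^T\xi=0,\ H\xi=0\}$. By (3), $U\xi=AY\xi$ on $Z$. Thus $\xi^T\Omega\xi'=(Y\xi)^T(A-A^T)Y\xi'=0$. Also $\xi^TS_m\xi=(Y\xi)^T(D_m-A)Y\xi$. This is nonnegative, because $D_m-A$ is a principal submatrix of $D-W$ at the $m$th equilibrium. ∎

*Corollary 1:* Let $J<I$ and $0<a<1$. No symmetric network with $J$ hidden neurons stores the $J+2$ vectors $ae_1,\dots,ae_{J+1},0$, where the $e_i$ are coordinate vectors. The same holds for every sufficiently close set.

*Proof:* Here $M=J+2$ and $y(M)=0$. For nonzero $\xi\in\mathbf 1^\perp$, (2) gives

$$\xi^TS_M\xi=a\,[ag'(0)-g(a)]\sum_{m<M}\xi_m^2<0.$$

Negative definiteness survives small perturbations, whereas Theorem 1 requires $\dim Z\ge1$. ∎

This extends to hidden neurons the observation in [3] that a stable origin excludes all other stable equilibria.

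We next describe the hidden part of our networks. A *cascade* is an affine map $z\mapsto Tz+t$ of $\mathbb R^J$ in which each neuron $j$ has one of two types. A *latch* has input $(Tz+t)_j=2z_j$. A *relay* has an input that depends only on $z_1,\dots,z_{j-1}$.

Let $\operatorname{clip}(p)=\max(-1,\min(1,p))$. A *regular state* is a solution of $z=\operatorname{clip}(Tz+t)$ in which every latch has output $\pm1$ and no input equals $\pm1$. It is determined by its latch outputs, and it varies smoothly with the relay coefficients.

The next theorem turns a cascade into an exact symmetric memory. It uses the known device of imitating one-way connections by symmetric weights of rapidly decreasing size [9], [10].

*Theorem 2:* Let a cascade depend smoothly on $\alpha\in\mathbb R^d$, where $d=0$ is allowed. Let the columns of $H^0$ be regular states at $\alpha^0$, and let $H(\alpha)$ be their continuation. Near $(\alpha^0,H^0)$, let $\Phi(\alpha,H)\in\mathbb R^d$ be smooth, and let $A=A^T$, $B$, $\theta_v$ be continuous functions of $(\alpha,H)$. Assume that

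1. $\Phi(\alpha,H)=0$ implies (3);
2. the map $\alpha\mapsto\Phi(\alpha,H(\alpha))$ vanishes at $\alpha^0$ and has a nonsingular Jacobian there;
3. $D_m-A(\alpha^0,H^0)\succ0$ for every $m$.

Then a symmetric network with $J$ hidden neurons stores $Y$.

*Proof:* For large $\lambda$, set $K_j=\lambda^{J+1-j}$ and

$$C_{jj}=K_j(T_{jj}-1),\qquad C_{jk}=C_{kj}=K_jT_{jk}\quad(k<j),\qquad(\theta_h)_j=K_jt_j.$$

Let $\phi_K:\mathbb R\to(-1,1)$ be the inverse of $z\mapsto z+g(z)/K$. Equation (4) is equivalent to

$$H_{jm}=\phi_{K_j}\big((TH+t\mathbf 1^T)_{jm}+e_{jm}\big),\tag{6}$$

where

$$e_{jm}=\frac1{K_j}\Big(\sum_{k>j}K_kT_{kj}H_{km}+(B^TY)_{jm}\Big)=O(1/\lambda)$$

uniformly near $(\alpha^0,H^0)$. As $K\to\infty$, the monotone functions $\phi_K$ converge to clip pointwise, hence uniformly on compact sets.

Write $\Phi=0$ and (6) together as $F_\lambda(\alpha,H)=0$. Here $H$ ranges over a neighborhood of $H^0$ in $\mathbb R^{J\times M}$; at a solution, (6) forces its entries into $(-1,1)$. The continuous maps $F_\lambda$ converge uniformly near $(\alpha^0,H^0)$ to

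$$F(\alpha,H)=\big(\Phi(\alpha,H),\ H-\operatorname{clip}(TH+t\mathbf 1^T)\big).$$

By regularity, $F$ is smooth there. The latches are saturated, so the derivative of the second component with respect to $H$ is triangular with unit diagonal. Its Schur complement is the Jacobian in assumption 2. Hence the derivative $F'$ at $(\alpha^0,H^0)$ is invertible.

Every sufficiently small closed ball about this point is therefore mapped into itself by $\mathrm{id}-(F')^{-1}F_\lambda$ once $\lambda$ is large. Brouwer's theorem gives zeros of $F_\lambda$ that tend to $(\alpha^0,H^0)$. At these zeros, (3) and (4) hold exactly.

For stability, consider $D-W$ at the $m$th equilibrium. Divide the row and the column of hidden neuron $j$ by $\sqrt{K_j}$. Every off-diagonal entry involving a hidden neuron becomes $O(\lambda^{-1/2})$. The visible block tends to a positive definite matrix by assumption 3. The $j$th hidden diagonal entry becomes

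$$g'(H_{jm})/K_j+1-T_{jj}.$$

For a relay this is at least 1. For a latch, (6) shows that $u=g(H_{jm})$ satisfies $|u|/K_j\to1$. By concavity, $|u|f'(u)\le2[f(|u|)-f(|u|/2)]\to0$. Thus $g'(H_{jm})/K_j=1/(K_jf'(u))\to\infty$. It follows that $D-W\succ0$ for large $\lambda$. ∎

## III. DESIGNING THE NETWORK

Let $M=2n$, and suppose that $\Omega$ has an inverse $\omega$. Theorem 1 requires a large subspace on which $\Omega$ vanishes. If $h_1,\dots,h_n\in\mathbb R^{M}$ are independent and $h_i^T\omega h_j=0$ for all $i,j$, their orthogonal complement is such a subspace. We therefore want a cascade that produces these vectors with one relay each.

Given sign vectors $s_1,\dots,s_n\in\{\pm1\}^{M}$ and coefficients $\alpha=(\alpha_{ji})_{i<j}$, define

$$v_j=\mathbf 1+\sum_{i<j}\alpha_{ji}h_i,\qquad h_j=s_j\circ v_j,\tag{7}$$

where $\circ$ is the entrywise product. The vector $h_j$ has $j-1$ free coefficients and must satisfy $j-1$ linear conditions. We need sign vectors that make all these systems nonsingular. They must also span a space of small dimension, since each dimension costs a latch.

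*Lemma 1:* For all large $n$ there are sign vectors $s_1,\dots,s_n$, spanning a space of dimension $O(\log^3n)$, and coefficients $\alpha^*$, such that $L=\operatorname{span}(h_1,\dots,h_n)$ has dimension $n$ and

$$L\cap(s_j\circ L)=\{0\}\qquad\text{for every }j.$$

*Proof:* Put $r=\lceil\log_2n\rceil$, $w=4r$, and $q=8w^2$, and assume $n\ge q$. Index the $2n$ coordinates by pairs $(p,\sigma)$ with $0\le p<n$ and $\sigma=\pm1$. Let $b_0(p)=1$, and let $b_1(p),\dots,b_r(p)$ be the binary digits of $p$, written as signs. Define

$$s_k(p,\sigma)=\sigma\;b_{k\bmod(r+1)}(p)\;\varepsilon_{k,\,p\bmod q},$$

where the $\varepsilon$'s are independent fair signs. Each $s_k$ has $n$ entries of each sign. All the $s_k$ lie in a fixed space of dimension at most $(r+1)q=O(\log^3n)$.

Fix coefficients $\alpha^*$ that are algebraically independent over $\mathbb Q$. Let $V_k=\operatorname{span}(\mathbf 1,h_1,\dots,h_k)$. For a nonempty set $X$ of coordinates, let $d_k(X)$ be the dimension of the restriction $V_k|_X$. We first note that

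$$d_k(X)=d_{k-1}(X)\quad\Longrightarrow\quad (s_k\circ V_{k-1})|_X\subseteq V_{k-1}|_X.\tag{8}$$

Indeed, $V_{k-1}|_X$ is defined by linear equations over the field generated by the earlier coefficients. The numbers $1,\alpha^*_{k1},\dots,\alpha^*_{k,k-1}$ are linearly independent over that field. So if $h_k=s_k+\sum_i\alpha^*_{ki}\,s_k\circ h_i$ satisfies these equations on $X$, then so do $s_k$ and each $s_k\circ h_i$.

*Growth on every set.* Consider the event that any two coordinates are separated by some $s_k$ in every run of $w$ consecutive indices $k$. If $p\equiv p'\pmod q$, distinct coordinates $(p,\sigma)$ and $(p',\sigma')$ are always separated in such a run, through $b_0$ when $\sigma\ne\sigma'$ and through a binary digit otherwise. For any other pair, a given run fails with probability $2^{-w}$. The event therefore fails with probability at most $2n^32^{-w}\le2/n$.

Suppose that the event holds and that $d_k(X)$ fails to increase during $w$ consecutive steps. By (8), the restricted space is invariant under multiplication by functions that separate the points of $X$. Since it contains $\mathbf 1$, it equals $\mathbb R^X$. As $d_0(X)=1$, we obtain

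$$d_{k-1}(X)<|X|\quad\Longrightarrow\quad d_{k-1}(X)\ge1+\lfloor(k-1)/w\rfloor\ge k/w.\tag{9}$$

*Growth on the level sets.* Let $\Sigma$ be one of the two level sets of $s_j$, so $|\Sigma|=n$, and let $k\ne j$. The functions on $\Sigma$ that multiply $V_{k-1}|_\Sigma$ into itself form an algebra containing the constants. This algebra consists of all functions constant on the cells of some partition of $\Sigma$. The space $V_{k-1}|_\Sigma$, which has dimension at most $k$, is the direct sum of its restrictions to the cells.

A cell $X$ with more than one point has $d_{k-1}(X)<|X|$, since otherwise the indicators of its points would belong to the algebra. By (9), there are at most $w$ such cells, each of size at least $k/w$. There are at most $k$ singleton cells. If $d_{k-1}(\Sigma)<n$, not all cells are singletons, so the largest has size at least

$$\max(k,\,n-k)/w\ \ge\ n/(2w).$$

Each residue class of $p$ modulo $q$ contains at most $4n/q$ coordinates. A set of size at least $n/(2w)$ thus meets at least $q/(8w)=w$ classes. The partition depends only on $s_j$ and $s_1,\dots,s_{k-1}$, so it is independent of $s_k$. Break ties between cells by a fixed rule. The probability that the largest cell has size at least $n/(2w)$ and that $s_k$ is constant on it is then at most $2^{1-w}$. Summing over $j$, $\Sigma$, and $k$ gives at most $4/n^2$.

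Since $2/n+4/n^2<1$, we may fix signs for which none of these failures occurs. By (8), $d_k(\Sigma)$ then increases at every step $k\ne j$ until it reaches $n$. There are $n-1$ such steps, so $V_n|_\Sigma=\mathbb R^\Sigma$.

On $\Sigma$ we have $h_j=\pm v_j$, which shows that $\mathbf 1|_\Sigma\in L|_\Sigma$. Hence $L|_\Sigma=\mathbb R^\Sigma$. Thus $\dim L=n$, and no nonzero vector of $L$ vanishes on a level set of $s_j$. Finally, if $h$ and $s_j\circ h$ both lie in $L$, then each of $h\pm s_j\circ h$ vanishes on a level set. Both are therefore zero, and $h=0$. ∎

*Lemma 2:* Fix the sign vectors of Lemma 1. There is a nonzero polynomial $\pi$ on the skew-symmetric $2n\times2n$ matrices with the following property. If $\pi(\omega)\ne0$, there are coefficients $\alpha$ for which $h_1,\dots,h_n$ are linearly independent,

$$h_i^T\omega h_j=0\qquad(1\le i<j\le n),\tag{10}$$

and the Jacobian of (10) with respect to $\alpha$ is nonsingular.

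*Proof:* Once $h_1,\dots,h_{j-1}$ are known, the equations with second index $j$ form the square linear system

$$\sum_{k<j}G^{(j)}_{ik}\alpha_{jk}=-h_i^T\omega s_j\quad(i<j),\qquad G^{(j)}_{ik}=h_i^T\omega(s_j\circ h_k).\tag{11}$$

The Jacobian of (10) is block triangular, with diagonal blocks $G^{(j)}$.

First take $\alpha=\alpha^*$, and consider the linear space of skew forms that vanish on $L\times L$. For each $j$, Lemma 1 shows that $h_1,\dots,h_n,s_j\circ h_1,\dots,s_j\circ h_n$ is a basis of $\mathbb R^{2n}$. Some form in this space therefore has $G^{(j)}=\mathrm{Id}$. Thus each $\det G^{(j)}$ is a nonzero polynomial on the space, and we can choose $\omega^*$ in it at which none of them vanishes.

Now solve (11) successively for $j=2,\dots,n$, with $\omega$ variable. By induction, the coefficients are rational functions of $\omega$ that are defined at $\omega^*$ and equal $\alpha^*$ there. The determinants $\det G^{(j)}$ and the Gram determinant of the $h_j$ are also rational and are nonzero at $\omega^*$. Take for $\pi$ the product of their numerators and of all the denominators that occur. ∎

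*Theorem 3:* Let $n$ be large and $I\ge M=2n$. Almost every $Y$ for which $S_1,\dots,S_M$ are positive definite is stored by a symmetric network with $n+O(\log^3n)$ hidden neurons. The implied constant is absolute.

*Proof:* We proceed in four steps.

*1) Solve for the coefficients.* At the point $y(m)=ae_m$, where $0<a<1$, the derivative of $\Omega$ with respect to $Y_{km}$, $k<m$, is

$$[ag'(0)-g(a)]\,(e_ke_m^T-e_me_k^T).$$

By (2), the image of $Y\mapsto\Omega$ therefore contains an open set of skew-symmetric matrices. So the nonzero polynomial $(\det\Omega)^{1+\deg\pi}\,\pi(\Omega^{-1})$ defines an analytic function of $Y$ that is not identically zero. Its zero set has measure zero. Outside this set, apply Lemma 2 to $\omega=\Omega^{-1}$ and call the resulting coefficients $\alpha^0$.

*2) Build the cascade.* Choose a basis of $\operatorname{span}(s_1,\dots,s_n)$ from among the $s_j$. Give each basis vector a latch, with that vector as its row of $H^0$. After the latches place $n$ relays.

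For a variable matrix $H$, let $z_j\in\mathbb R^M$ be the row of the $j$th relay. Let $\tilde s_j$ be the linear combination of latch rows that equals $s_j$ at $H^0$. Fix $\epsilon>0$ so that $\epsilon\|v_j\|_\infty<1$ at $\alpha^0$ for all $j$, and define

$$\tilde v_j=\mathbf 1+\sum_{i<j}\alpha_{ji}\tilde h_i,\qquad\tilde h_j=\frac{2z_j-\mathbf 1+\tilde s_j}{\epsilon}-\tilde v_j.$$

Give relay $j$ the input $\epsilon\tilde v_j+\mathbf 1-\tilde s_j$. This is an affine function of earlier neurons, with coefficients polynomial in $\alpha$. The latch outputs now determine $H(\alpha)$, and we set $H^0=H(\alpha^0)$.

We claim that $\tilde h_j=h_j$ at $H(\alpha)$ for $\alpha$ near $\alpha^0$. By induction, $\tilde v_j=v_j$. In a coordinate where $s_j=1$, the input is $\epsilon v_j\in(-1,1)$, so $z_j=\epsilon v_j$ and $\tilde h_j=v_j$. In a coordinate where $s_j=-1$, the input exceeds 1, so $z_j=1$ and $\tilde h_j=-v_j$. This proves the claim and shows that the states are regular.

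Put $\Phi=(\tilde h_i^T\omega\tilde h_j)_{i<j}$. Lemma 2 gives assumption 2 of Theorem 2.

*3) Choose the visible weights.* Let $R$ have columns $\tilde h_1,\dots,\tilde h_n$, and set

$$Q=\omega R,\qquad P=YQ,\qquad P'=UQ.$$

The matrix $Y$ has independent columns, because $Y\xi=0$ implies $\xi^TS_1\xi=0$. Hence $R$, $Q$, and $P$ have rank $n$ near $(\alpha^0,H^0)$. With $P^+=(P^TP)^{-1}P^T$ and a constant $\gamma$, define the symmetric matrix

$$A=P'P^++(P'P^+)^T-\tfrac12(P^+)^T(P^TP'+P'^TP)P^+-\gamma(\mathrm{Id}-PP^+).\tag{12}$$

By construction $R^T=\Gamma H+\beta\mathbf 1^T$, with $\Gamma$ and $\beta$ polynomial in $\alpha$. Define

$$[\,B\ \ \theta_v\,]=(U-AY)R(R^TR)^{-1}[\,\Gamma\ \ \beta\,].$$

Suppose that $\Phi=0$, that is, $R^T\omega R=0$. Then

$$P^TP'-P'^TP=Q^T\Omega Q=-R^T\omega R=0.$$

Multiplying (12) by $P$ gives $AP=P'$, or $(U-AY)Q=0$. Since $R^TQ=0$, the $n$ columns of $Q$ span $\ker R^T$. Therefore

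$$U-AY=(U-AY)R(R^TR)^{-1}R^T=BH+\theta_v\mathbf 1^T.$$

This is assumption 1.

*4) Secure stability.* At $(\alpha^0,H^0)$, a nonzero vector in the range of $P$ has the form $Y\xi$ with $\xi$ in the range of $Q$. For such a vector,

$$(Y\xi)^T(D_m-A)Y\xi=\xi^TS_m\xi>0.$$

The last term of (12) adds to $D_m-A$ the multiple $\gamma$ of the orthogonal projection onto the complement of this range. Taking a Schur complement shows that $D_m-A\succ0$ for every $m$ when $\gamma$ is large. This is assumption 3, and Theorem 2 applies. ∎

*Remarks:*

a) The first three terms of (12) are the classical symmetric solution of $AP=P'$ (see Khatri and Mitra [11]). A term like the last is used in the eigenstructure method of Li, Michel, and Porod [12].

b) The network can be made to recall from a visible cue alone. Put $\Psi=[\,-HY^+\ \ \mathrm{Id}\,]$, where $Y^+=(Y^TY)^{-1}Y^T$, and replace $W$ by $W-\gamma'\Psi^T\Psi$. Since $\Psi$ annihilates every stored state, the equilibria are preserved, and $D-W$ stays positive definite at each of them. For large $\gamma'$ the hidden block is negative definite. With the visible neurons clamped, the energy is then strictly convex in the hidden outputs. These converge, from any initial values, to a unique state that depends continuously on the cue. Clamping a cue sufficiently close to $y(m)$ for long enough, and then releasing it, therefore retrieves $y(m)$.

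c) We give no bound on the size of the weights or of the basins of attraction, and we do not exclude spurious equilibria.

## IV. THE CAPACITY OF THE NETWORK

### A. Arbitrary Memory Vectors

*Theorem 4:* Every set of $J+1$ vectors is stored by a symmetric network with $J$ hidden neurons. If $J<I$, this fails for a nonempty open family of sets of $J+2$ vectors.

*Proof:* Let every hidden neuron be a latch. Take for the columns of $H^0$ the affinely independent vectors $-\mathbf 1$ and $-\mathbf 1+2e_j$, $1\le j\le J$. Apply Theorem 2 with $d=0$, $A=0$, and

$$[\,B\ \ \theta_v\,]=U\begin{pmatrix}H\\\mathbf 1^T\end{pmatrix}^{-1}.$$

The second assertion is Corollary 1. ∎

The first assertion is the symmetric counterpart of Theorem 3 of [3]. The second shows that, for $J<I$, no symmetric architecture improves that guarantee.

### B. Generic Memory Vectors

*Theorem 5:* Let $J<I$ and $M\ge2J+3$. The matrices $Y$ that can be stored by a symmetric network with $J$ hidden neurons form a set of measure zero.

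*Proof:* It suffices to take $M=2J+3$. Then $\dim\mathbf 1^\perp=2J+2$, and Theorem 1 gives $\dim Z\ge J+2$. A nondegenerate skew form cannot vanish on a subspace of more than half the dimension. So the determinant of $\Omega$ on $\mathbf 1^\perp$, in the basis $e_m-e_M$, must be zero.

This determinant is analytic in $Y$, and it remains to find one point where it is nonzero. Take $y(M)=0$, and take $y(2i-1)=ae_i$ and $y(2i)=be_i$ for $1\le i\le J+1$, with $0<a<b<1$. The matrix is then block diagonal with $2\times2$ skew blocks. Their off-diagonal entries are $\pm[ag(b)-bg(a)]$, which are nonzero by (2). ∎

This proof uses neither stability nor any symmetry other than that of $A$.

For $J=0$ the bound is exact. By (2), a neuron with self-weight $g(a)/a$ is stable at both $a$ and $-a$. Small changes of its weight and threshold move these two values independently. A diagonal $W$ therefore stores an open set of pairs.

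### C. Random Memory Vectors

Let the components of $y(1),y(2),\dots$ be independent copies of a variable $y$ that has an even density with compact support in $(-1,1)$. Let $M^*$ be the largest $M$ for which some symmetric network with $J$ hidden neurons stores $y(1),\dots,y(M)$. Put

$$\kappa=E[g'(y)]\,E[y^2]-E[y\,g(y)],\qquad\rho=\operatorname{Cov}(g'(y),y^2).$$

Both $g'(y)$ and $y^2$ increase strictly with $|y|$, so $\rho>0$.

*Theorem 6:* Suppose $\kappa\ne0$. There is a constant $c>1$, depending only on $f$ and the density, such that the following holds for $J\ge c$ and $I\ge cJ$. With probability at least $1-e^{-I/c}$,

$$M^*=J+1\qquad\text{if }\kappa<0,$$

$$2J-c\log^3J\le M^*\le2J+2\qquad\text{if }\kappa>0.$$

*Proof:* For a unit vector $\xi\in\mathbb R^M$,

$$\xi^TS_m\xi=\sum_{i=1}^I\Big[g'(Y_{im})(Y\xi)_i^2-(Y\xi)_i(U\xi)_i\Big].$$

The summands are independent. Since $E[y]=E[g(y)]=0$, each has mean $\kappa+\rho\xi_m^2$.

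We use standard facts from [13, Chapters 2 and 4]. By Hoeffding's inequality, $(Y\xi)_i$ and $(U\xi)_i$ are sub-Gaussian, with constants independent of $M$ and $\xi$. As $g'(Y_{im})$ is bounded, the summands are uniformly subexponential. By Bernstein's inequality, their average differs from its mean by more than $|\kappa|/8$ with probability at most $2e^{-c_1I}$. Here $c_1>0$ depends only on $f$ and the density.

The unit sphere has a $1/4$-net of at most $9^M$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net. Hence, except with probability $2M9^Me^{-c_1I}$,

$$\big\|S_m/I-\kappa\,\mathrm{Id}-\rho\,e_me_m^T\big\|\le|\kappa|/4\qquad\text{for all }m.\tag{13}$$

For $M\le2J+2$ and $c$ large, the exceptional probability is at most $e^{-I/c}$.

Suppose $\kappa<0$. Averaging (13) over $m$ gives, whenever $M\ge4\rho/|\kappa|$,

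$$\frac1{MI}\sum_mS_m\preceq\Big(\kappa+\frac\rho M+\frac{|\kappa|}4\Big)\mathrm{Id}\preceq-\frac{|\kappa|}2\,\mathrm{Id}.\tag{14}$$

Take $M=J+2$. Then (14) forces $Z=\{0\}$ in Theorem 1, so these vectors cannot be stored. Theorem 4 now gives $M^*=J+1$.

Suppose $\kappa>0$. Take $M=2n$ with $n=J-\lceil c_2\log^3J\rceil$, where $c_2$ is the constant of Theorem 3. By (13), every $S_m$ is positive definite. Since $Y$ has a density, it almost surely avoids the exceptional set of Theorem 3. That theorem gives $M^*\ge2n$, with any surplus hidden neurons left unconnected. Theorem 5 gives $M^*\le2J+2$ almost surely. ∎

The bound $2J+2$ concerns exact storage only. The bound for $\kappa<0$ also restricts approximate storage.

*Corollary 2:* Suppose $\kappa<0$. There is a constant $c'$, depending only on $f$ and the density, such that for $M\ge c'$ and $I\ge c'M$ the following holds with probability at least $1-e^{-I/c'}$. If a symmetric network stores a matrix $\tilde Y$ whose entries differ from those of $Y$ by at most $\delta\le1/c'$, then

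$$J+1\ge(1-c'\delta^2)M.$$

*Proof:* With the stated probability, (14) holds and $\|Y\|,\|U\|=O(\sqrt I)$. The latter is the norm bound for matrices with independent, bounded, centered entries [13, Section 4.4].

Let tildes denote quantities computed from $\tilde Y$. The functions $g$ and $g'$ are Lipschitz near the support of the density. Thus $\|\tilde D_m-D_m\|=O(\delta)$, and both $\tilde Y-Y$ and $\tilde U-U$ have squared Frobenius norm $O(\delta^2MI)$.

For $0<\eta<1$, discard the singular directions of these two differences whose singular values exceed $\eta\sqrt I$. This leaves a subspace of codimension $O(\delta^2M/\eta^2)$ on which

$$|\xi^T(\tilde S_m-S_m)\xi|=O(\eta+\delta)\,I\,\|\xi\|^2.$$

Fix $\eta$ small and take $c'$ large. By (14), $\sum_m\tilde S_m$ is negative definite on this subspace. The space $Z$ of Theorem 1 meets it only at zero, so $M-J-1\le\dim Z=O(\delta^2M)$. ∎

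## V. EXAMPLES

*Uniform components.* Let $y$ be uniform on $[-a,a]$, with $0<a<1$. Integration by parts gives

$$E[y\,g(y)]=E[g'(y)(a^2-y^2)/2],\qquad E[y^2]=E[(a^2-y^2)/2].$$

Hence $\kappa=\rho/2>0$ for every admissible sigmoid. In the range of Theorem 6, the capacity is $2J-O(\log^3J)$ with high probability. For comparison, a two-layer loop has $A=0$, so (3) confines the vectors $g(y(m))$ to an affine space of dimension $J$. Almost surely it stores only $J+1$ of these vectors.

*Sparse components.* Let $y'$ be uniform on $[-a,a]$. Let $y$ be distributed as $y'$ with probability $p$, and uniformly on $[-p,p]$ otherwise. As $p\to0$,

$$\kappa=p\,E\big[y'\,(g'(0)y'-g(y'))\big]+O(p^2).$$

By (2), this is negative for small $p$. In the range of Theorem 6, the capacity is then exactly $J+1$ with high probability.

*Small amplitudes.* Let $f=\tanh$ and $y=a\zeta$, where $\zeta$ has a fixed even density of bounded support. Since $g(y)=y+y^3/3+O(y^5)$,

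$$\kappa=-\frac{a^4}3\Big(E[\zeta^4]-3E[\zeta^2]^2\Big)+O(a^6).$$

For small $a$, negative excess kurtosis therefore gives asymptotically two memories per hidden neuron, and positive excess kurtosis gives one.

## VI. CONCLUSIONS

When hidden neurons are fewer than visible ones, the exact analog capacity of a symmetric network is set by the number of hidden neurons. The roughly $I^2/2$ weights among the visible neurons add nothing to the guaranteed capacity $J+1$, and for generic vectors they can at most double it. For the random vectors of Theorem 6 both extremes occur, up to $O(\log^3J)$, and the sign of $\kappa$ decides between them.

We have not settled whether the term $O(\log^3J)$ can be removed, what happens when $\kappa=0$, or what the capacity for random vectors is when $I/J$ is below the constant of Theorem 6.
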